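# Convergence Orders of Update Strategies for Perturbed Nonsmooth Equations at Almost Every Reference Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric equations involving the pointwise projection onto an interval are studied. Griesse, Grund and Wachsmuth proved that their adjoint update has $L^\infty$ error $o(\|h\|)$ for a perturbation $h$. Here the data are in addition assumed to be locally delta-convex, for instance $C^{1,1}$, in a Hilbert space parameter, and the update errors are bounded in terms of the Taylor remainder of one convex function. For finitely many parameters and an operator that maps $L^p$ to $L^\infty$, this gives the sharp order $1+1/p$ at almost every reference parameter. If the operator and its adjoint are smoothing locally uniformly in the parameter, a new update with two linear solves has error $o(\|h\|^2)$ almost everywhere. No condition on the active sets is imposed. A class of nonlinear equations and an elliptic boundary control problem with an infinite-dimensional parameter are also treated.

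## 1. Introduction

The subject of this paper is the equation

$$u=\Pi\big(g(\theta)-G(\theta)u\big),\tag{$\mathcal O_\theta$}$$

in which $\Pi v=\max\{a,\min\{v,b\}\}$ acts pointwise on $L^2(D)$, the linear operator $G(\theta)$ is monotone and smoothing, and $\theta$ is a parameter. Optimality conditions of linear–quadratic problems with control bounds have this form. We write $u[\theta]$ for the solution and $\phi[\theta]=g(\theta)-G(\theta)u[\theta]$ for the adjoint variable.

Given $u_0=u[\theta_0]$, $\phi_0=\phi[\theta_0]$ and $h=\theta-\theta_0$, Griesse, Grund and Wachsmuth [6] approximate $u[\theta]$ by

$$\mathcal C_1(\theta)=u_0+u'[\theta_0]h,\qquad \mathcal C_2(\theta)=\Pi\,\mathcal C_1(\theta),\qquad \mathcal C_3(\theta)=\Pi\big(\phi_0+\phi'[\theta_0]h\big).$$

Their main result [6, Theorem 7.1] says that the errors are $o(\|h\|)$ in $L^s$ for $s<\infty$, and also in $L^\infty$ for $\mathcal C_3$. At an individual $\theta_0$ no higher order holds in general, even for affine data (Example 6.4).

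We show that such reference parameters are exceptional. We add to the assumptions of [6] that the parameter space is a Hilbert space and that $g$ and $G$ are locally delta-convex (d.c.), which covers $C^{1,1}$ data. Our main result, Theorem 6.1, bounds the errors for all nearby pairs $\theta,\theta_0$ in terms of the Taylor remainder of a single convex function. For a parameter space of finite dimension $d$ it has three consequences.

- For almost every $\theta_0$ we have $\|\mathcal C_3(\theta)-u[\theta]\|_\infty=O(\|h\|^{1+1/p})$ whenever $G(\theta_0)$ maps $L^p$ boundedly into $L^\infty$. The exponent is sharp.
- If $G(\theta)$ and its adjoint map some $L^m$, $m<\infty$, into $L^\infty$ with locally uniform bounds, two new strategies $\mathcal C_4$ and $\mathcal C_5$ have $L^\infty$ errors $O(\|h\|^2)$ and $o(\|h\|^2)$ for almost every $\theta_0$. At these parameters they require one and two linear solves, respectively, with a fixed operator.
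- Under the same condition, $n$ suitable reference parameters give the error $O(n^{-2/d})$ on a whole compact parameter set, with no exceptional points.

For the elliptic boundary control problem of [6], the parameter is the desired state in $L^2(\Omega)$. We prove that $\mathcal C_3$ is of second order, uniformly in the direction, at almost every desired state with respect to any nondegenerate Gaussian measure.

B-differentiability of optimal controls was studied by Malanowski [8]. Griesse and Wachsmuth [7] extended the adjoint update, with its $o(\|h\|)$ estimate, to semilinear problems with mixed constraints. Orders for the linearization error of $\Pi$ are known from the theory of semismooth Newton methods, see Ulbrich [11]. They rest on a hypothesis about the solution, of the type $\operatorname{meas}\{0<|\phi_0-a|<\varepsilon\}\le c\,\varepsilon^\kappa$. We are not aware of earlier orders for these updates that avoid hypotheses on the active sets.

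Our main tool is that $u[\cdot]$ is locally d.c. with values in $L^1$, in the sense of Veselý and Zajíček [12]. Their implicit function theorem for d.c. mappings needs a finite-dimensional unknown. Duda [2] treated finite-dimensional perturbations and showed that the corresponding inverse function theorem fails in $\ell^1$. We borrow from [12, 14] the mixing lemma and the idea of tilting a function by finitely many linear functionals. We combine them with a parameter-dependent weight, which is a change of density in the spirit of Weis [13].

Section 2 fixes the setting, and Section 3 gives a criterion for delta-convexity. It is applied to the solution map in Section 4. Section 5 concerns the adjoint variable. The error estimates and their sharpness are proved in Section 6. Sections 7 and 8 deal with nonlinear equations and optimal control. The value of the constant $c$ may change from line to line.

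## 2. Problem Setting

Let $D$ be a bounded measurable subset of $\mathbb R^N$, or the boundary of a bounded Lipschitz domain. We write $L^p=L^p(D)$ with norm $\|\cdot\|_p$, $p'$ for the conjugate exponent, $\langle v,z\rangle=\int_D vz$, and $\|\cdot\|_{p\to q}$ for operator norms. The bounds $a,b:D\to[-\infty,\infty]$ are measurable, and some bounded function lies between them. A map is *B-differentiable* if it has a positively homogeneous first-order expansion with remainder $o(\|h\|)$.

The assumptions of [6] are the following.

**(A1)** $g:\Theta\to L^\infty$ is locally Lipschitz and B-differentiable.

**(A2)** Each $G(\theta)$ is linear with $\langle G(\theta)v,v\rangle\ge0$ on $L^2$. There are $\delta>0$ and $p_0<\infty$ such that it is bounded from $L^p$ to $L^{p+\delta}$ for $2\le p<\infty$, and from $L^p$ to $L^\infty$ for $p>p_0$.

**(A3)** $G$ is locally Lipschitz into $\mathcal L(L^2)$ and into $\mathcal L(L^\infty)$, and B-differentiable into $\mathcal L(L^{p_0+\delta},L^\infty)$.

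We abbreviate $G_0=G(\theta_0)$. Let $\Pi_0\psi$ be the pointwise directional derivative of $\Pi$ at $\phi_0$ in the direction $\psi$.

**Proposition 2.1** ([6, Sections 3–5]). *Under (A1)–(A3), equation $(\mathcal O_\theta)$ is uniquely solvable, and $u[\cdot]$ and $\phi[\cdot]$ are locally Lipschitz into $L^\infty$. The map $u[\cdot]$ is B-differentiable into $L^s$ for $s<\infty$, and $\phi[\cdot]$ is B-differentiable into $L^\infty$. Moreover,*

$$u'[\theta_0]h=\Pi_0\big(\phi'[\theta_0]h\big),\qquad \phi'[\theta_0]h=g'(\theta_0)h-G_0\,u'[\theta_0]h-(G'(\theta_0)h)u_0.\tag{2.1}$$

Let $B\subset\Theta$ be open and convex. The letter $\nu$ always denotes a finitely supported probability measure on $B$, and $\theta_\nu$ is its barycenter. For a map $f$ from $B$ into a Banach space we put

$$Jf=J_\nu f=\int f\,d\nu-f(\theta_\nu).$$

For a bilinear product, with the index $0$ denoting the value at $\theta_\nu$, one has

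$$J(Av)=A_0\,Jv+(JA)v_0+\int(A-A_0)(v-v_0)\,d\nu.\tag{2.2}$$

**Definition 2.2** (cf. [12]). A continuous map $f$ is *d.c.* on $B$ if there is a continuous convex function $\Psi$, called a *control function*, such that $\|J_\nu f\|\le J_\nu\Psi$ for all $\nu$.

In Sections 4–6 we assume (A1)–(A3) and

**(A4)** $\Theta$ is a Hilbert space, and $g:\Theta\to L^\infty$ and $G:\Theta\to\mathcal L(L^\infty)$ are locally d.c.

In a Hilbert space, $J_\nu\|\cdot\|^2=\int\|\theta-\theta_\nu\|^2d\nu$. Taylor's formula therefore shows that $C^{1,1}$ maps are d.c. Some second-order condition on the data is unavoidable, because $u[\theta]=g(\theta)$ when $G=0$ and there are no bounds.

Where this is stated, we also assume the following for an integer $m\ge1$.

**(S$_m$)** The norms $\|G(\theta)\|_{m\to\infty}$ and $\|G(\theta)^\star\|_{m\to\infty}$ are locally bounded in $\theta$.

Here $\star$ denotes the adjoint in $L^2$. For self-adjoint operators and $m>p_0$, this adds only local uniformity to (A2).

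**Lemma 2.3.** *If $\Psi$ controls $f$ on $B$, then $f$ is directionally differentiable, and for $\theta_0,\theta_0+h\in B$,*

$$\|f(\theta_0+h)-f(\theta_0)-f'(\theta_0)h\|\le\Psi(\theta_0+h)-\Psi(\theta_0)-\Psi'(\theta_0)h.$$

*Proof.* Let $Q_tf=(f(\theta_0+th)-f(\theta_0))/t$ and $0<s<t\le1$. The measure with mass $s/t$ at $\theta_0+th$ and the remaining mass at $\theta_0$ gives $\|Q_tf-Q_sf\|\le Q_t\Psi-Q_s\Psi$. Since $Q_s\Psi$ converges as $s\downarrow0$, so does $Q_sf$. Now take $t=1$ and let $s\downarrow0$. ∎

**Lemma 2.4.** *Let $A$ be bounded on $L^2$ and from $L^p$ to $L^\infty$ for some $p<\infty$. Suppose that $\|v\|_2^2+\langle Av,v\rangle\ge\alpha\|v\|_2^2$, with $\alpha>0$, for all $v$ vanishing outside a measurable set $D'$. Then $I+A\chi$ and $I+\chi A$ have uniformly bounded inverses on $L^\infty$ for all measurable $\chi:D\to[0,1]$ vanishing outside $D'$.*

*Proof.* We may take $p>2$. Let $z\in L^\infty$, $z+A\chi z=f$ and $v=\chi z$. Since $zv\ge v^2$, testing with $v$ gives $\alpha\|v\|_2\le\|f\|_2$. Hence

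$$\|z\|_\infty\le\|f\|_\infty+c\|v\|_p\le\|f\|_\infty+c\|z\|_\infty^{1-2/p}\|f\|_\infty^{2/p},$$

and Young's inequality yields $\|z\|_\infty\le c\|f\|_\infty$. The same bound holds for $t\chi$, $0\le t\le1$, so $I+A\chi$ is invertible by the method of continuity. Finally, $(I+\chi A)^{-1}=I-\chi(I+A\chi)^{-1}A$. ∎

For monotone $A$ the lemma applies with $D'=D$.

We call $A$ a *kernel operator* if it is bounded from $L^p$ to $L^\infty$ for some $p\in[1,\infty)$. By the classical representation theorem [4], it has a measurable kernel $k$, and

$$\|A\|_{s\to\infty}=\operatorname*{ess\,sup}_x\|k(x,\cdot)\|_{s'}\qquad(p\le s\le\infty).$$

The operator $|A|$ with kernel $|k|$ thus has the same norms $\|\cdot\|_{s\to\infty}$. The transposed kernel defines a bounded operator $A^\top$ on $L^1$, whose Banach space adjoint is $A\in\mathcal L(L^\infty)$.

## 3. A Criterion for Delta-Convexity

We begin with the scalar mixing lemma of [12] and include a proof.

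**Lemma 3.1.** *Let $f_1,\dots,f_n:B\to\mathbb R$ be d.c. If $f$ is continuous and $f(\theta)\in\{f_1(\theta),\dots,f_n(\theta)\}$ for all $\theta\in B$, then $f$ is d.c.*

*Proof.* After adding a common control function, we may assume that all $f_j$ are convex. Put $\Psi=\sum_{j\le k}\max\{f_j,f_k\}$, and restrict all functions to a line.

At each point $x$ there are indices $j,k$ and a sequence $t_i\downarrow0$ with $f(x+t_i)=f_j(x+t_i)$ and $f(x-t_i)=f_k(x-t_i)$. By continuity, $f_j(x)=f_k(x)=f(x)$. The symmetric second differences at $x$ with step $t_i$ therefore satisfy

$$-\Delta^2\max\{f_j,f_k\}\le\Delta^2\min\{f_j,f_k\}\le\Delta^2f\le\Delta^2\max\{f_j,f_k\},$$

where the first inequality uses the convexity of $f_j+f_k$. Thus $\Psi\pm f$ have nonnegative second differences with arbitrarily small steps at every point.

A continuous function with this property is convex. Otherwise its difference from some chord has a positive maximum, and the property fails at the leftmost maximizer. Hence $\Psi$ controls $f$. ∎

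The next result allows the function that dominates $J_\nu u$ to depend on the barycenter, and does not require it to be convex.

**Proposition 3.2.** *Let $Y$ be a Banach space, and let $u:B\to Y$ and $f:B\to\mathbb R$ be bounded and continuous. Put $f_q=f+\langle q,u\rangle$ for $q\in Y^*$. Let $Q\subset Y^*$ be finite and $\eta>0$. Suppose that for each $\theta_0\in B$ there is $q\in Q$ with*

$$\eta\|J_\nu u\|\le J_\nu f_q\qquad\text{whenever }\theta_\nu=\theta_0.\tag{3.1}$$

*Then $u$ is d.c.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}Q\le\eta$. For $q,q'\in Q$ consider the convex envelope

$$E_{q,q'}(\theta)=\inf\Big\{\int f_{q+\varepsilon(q'-q)}\,d\nu:\ \theta_\nu=\theta\Big\}.$$

It is convex and bounded, hence continuous. If $q$ belongs to $\theta_0$ as in (3.1), then $J_\nu f_{q+\varepsilon(q'-q)}\ge0$ whenever $\theta_\nu=\theta_0$. Consequently

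$$E_{q,q'}(\theta_0)=(1-\varepsilon)f_q(\theta_0)+\varepsilon f_{q'}(\theta_0)\qquad\text{for all }q'\in Q.$$

At each point, $f_{q'}$ therefore coincides with one of the finitely many d.c. functions $\varepsilon^{-1}(E_{q,q'}-(1-\varepsilon)E_{q,q})$, $q\in Q$. By Lemma 3.1 it has a control function $\Psi_{q'}$. Now (3.1) shows that $\eta^{-1}\sum_{q\in Q}\Psi_q$ controls $u$. ∎

## 4. Delta-Convexity of the Solution Map

We call an operator *elementary* if its kernel is a finite sum $\sum_i\alpha_i(x)\beta_i(y)$ with $\alpha_i,\beta_i\in L^\infty$.

**Lemma 4.1.** *For every kernel operator $A$ there is an elementary operator $F$ with $\big\||A-F|^2\big\|_{\infty\to\infty}<1/32$.*

*Proof.* Let $M=\|A\|_{p\to\infty}<\infty$ with $p<\infty$. Let $P_n$ be the conditional expectations for an increasing sequence of finite partitions generating the Borel sets of $D$. The operator $P_nAP_n$ is elementary. Its kernel is the conditional expectation of the kernel of $A$ for the product partition, so it converges to that kernel in $L^1(D\times D)$.

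Put $K_n=|A-P_nAP_n|$. Then $\|K_n\|_{p\to\infty}\le2M$. The functions $K_n1$ are bounded in $L^\infty$ and tend to zero in $L^1$, hence in $L^p$. By positivity,

$$\|K_n^2\|_{\infty\to\infty}=\|K_n^21\|_\infty\le2M\|K_n1\|_p\to0.\qquad∎$$

We state the central step in a form that also covers the nonlinear equations of Section 7.

**Proposition 4.2.** *Let $B$ be an open ball, let $\phi:B\to L^\infty$ and $w:B\to L^1$ be Lipschitz, and put $u=\Pi\phi$. Let $F$ be elementary, and let $\Psi_0$ be bounded and convex on $B$ with $J_\nu\Psi_0\ge\int\|\theta-\theta_\nu\|^2d\nu$.*

*For $\theta_0\in B$ write $\phi_0=\phi(\theta_0)$, $w_0=w(\theta_0)$ and $\chi=1_{\{a\le\phi_0\le b\}}$. Suppose that for each $\theta_0$ there is a kernel operator $A_0$ such that the following hold for all $\nu$ with barycenter $\theta_0$, with $c$ independent of $\theta_0$ and $\nu$:*

1. $\|J\phi+A_0Ju\|_\infty\le c\,J\Psi_0$;
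2. $I+\chi A_0$ *is invertible on $L^\infty$, and its inverse has norm at most $c$;*
3. $\big\||A_0-F|^2\big\|_{\infty\to\infty}<1$, $\ w_0\ge1$, *and* $|A_0-F|^\top w_0\le w_0/4$;
4. *the negative part of $Jw$ has $L^1$ norm at most $c\,J\Psi_0$.*

*Then $u:B\to L^1$ is d.c.*

*Proof.* Fix $\theta_0$ and $\nu$ with $\theta_\nu=\theta_0$. No constant below depends on them.

*Step 1: the projection.* Put $\lambda=(a-\phi)^++(\phi-b)^+$. This is a nonnegative Lipschitz map from $B$ to $L^\infty$. By pointwise convexity, the functions

$$\rho_a=J\big[(a-\phi)^+\big]+1_{\{\phi_0<a\}}J\phi,\qquad\rho_b=J\big[(\phi-b)^+\big]-1_{\{\phi_0>b\}}J\phi$$

are nonnegative. Let $\sigma=1_{\{\phi_0>b\}}-1_{\{\phi_0<a\}}$. Since $u=\phi+(a-\phi)^+-(\phi-b)^+$, we have

$$J\lambda=\sigma J\phi+\rho_a+\rho_b,\qquad Ju=\chi J\phi+\rho_a-\rho_b.$$

With $e=J\phi+A_0Ju$, these identities become

$$J\lambda=\rho_a+\rho_b-\sigma A_0Ju+\sigma e,\qquad(I+\chi A_0)Ju=\rho_a-\rho_b+\chi e.\tag{4.1}$$

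*Step 2: a dual equation.* The adjoint of $I+A_0^\top\chi\in\mathcal L(L^1)$ is $I+\chi A_0$. By condition 2, it therefore has a uniformly bounded inverse on $L^1$. For $q\in L^\infty$ define $z_q\in L^1$ by

$$(I+A_0^\top\chi)z_q=q-A_0^\top(\sigma w_0).$$

From (4.1) we obtain

$$\langle w_0,J\lambda\rangle+\langle q,Ju\rangle=\langle w_0+z_q,\rho_a\rangle+\langle w_0-z_q,\rho_b\rangle+\langle\sigma w_0+\chi z_q,e\rangle.$$

The product rule (2.2), condition 4 and $0\le\lambda(\theta_0)\le c$ give $J\langle w,\lambda\rangle\ge\langle w_0,J\lambda\rangle-cJ\Psi_0$. Together with condition 1, this yields a constant $c_1$ such that $f=\langle w,\lambda\rangle+c_1\Psi_0$ satisfies

$$Jf+\langle q,Ju\rangle\ge0\qquad\text{whenever }|z_q|\le w_0.\tag{4.2}$$

*Step 3: a ball of admissible $q$.* Let $K=A_0-F$. Let $W\subset L^1$ be the Banach space with norm $\|z\|_W=\|z/w_0\|_\infty$. By condition 3, $K^\top$ has norm at most $1/4$ on $W$. Hence

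$$z^*=-(I+K^\top\chi)^{-1}K^\top(\sigma w_0)$$

is well defined in $W$, and $\|z^*\|_W\le1/3$. Put $q^*=F^\top(\chi z^*+\sigma w_0)$. Substitution shows that $z_{q^*}=z^*$. The function $q^*$ depends on $\theta_0$ but not on $\nu$. It lies in a fixed bounded subset $V$ of the range of $F^\top$, which is a finite-dimensional subspace of $L^\infty$.

For $q\in L^\infty$ let $y=z_q-z^*$. Step 2 gives $\|y\|_1\le c\|q-q^*\|_\infty$. Moreover,

$$(I+K^\top\chi)y=q-q^*-F^\top(\chi y).$$

The right-hand side has norm at most $c\|q-q^*\|_\infty$ in $L^\infty$, and hence in $W$. The operator $I+K^\top\chi$ is invertible on $W$. It is injective on $L^1$, because $\|(K^\top\chi)^2\|_{1\to1}<1$ by condition 3. It follows that $y\in W$ and $\|y\|_W\le c\|q-q^*\|_\infty$. Thus there is $\eta>0$, independent of $\theta_0$, such that

$$|z_q|\le w_0\qquad\text{whenever }\|q-q^*\|_\infty\le2\eta.$$

*Step 4: conclusion.* Let $Q$ be a finite $\eta$-net of $V$, and choose $q\in Q$ with $\|q-q^*\|_\infty\le\eta$. Applying (4.2) to $q-\eta\operatorname{sign}(Ju)$ gives

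$$\eta\|Ju\|_1\le J\big(f+\langle q,u\rangle\big).$$

Proposition 3.2 completes the proof. ∎

**Theorem 4.3.** *Under (A1)–(A4), the map $u[\cdot]:\Theta\to L^1$ is locally d.c.*

*Proof.* Fix $\bar\theta$ and choose $F$ for $G(\bar\theta)$ by Lemma 4.1. On a small ball $B$ around $\bar\theta$, the maps $g,G,u,\phi$ are Lipschitz, $\big\||G(\theta)-F|^2\big\|_{\infty\to\infty}\le1/32$, and there is a Lipschitz convex function $\Psi_0$ with

$$\|Jg\|_\infty+\|JG\|_{\infty\to\infty}+\int\|\theta-\theta_\nu\|^2d\nu\le J\Psi_0.\tag{4.3}$$

We verify the conditions of Proposition 4.2 with $A_0=G(\theta_0)$. Condition 1 follows from $\phi=g-Gu$, (2.2) and (4.3). Condition 2 follows from Lemma 2.4 for $G(\bar\theta)$ and a Neumann series, after shrinking $B$.

Define

$$T(\theta)=4\,|G(\theta)-F|^\top,\qquad w(\theta)=(I-T(\theta))^{-1}1=\sum_{j\ge0}T(\theta)^j1.$$

The map $T$ is Lipschitz into $\mathcal L(L^1)$, and $\|T(\theta)^2\|_{1\to1}\le1/2$. The inverses are therefore positive and uniformly bounded, and $w$ is Lipschitz into $L^1$. The identity $w=1+Tw$ gives condition 3. By (2.2) it also gives

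$$(I-T_0)Jw=(JT)w_0+\int(T-T_0)(w-w_0)\,d\nu.$$

Applying the triangle inequality to the kernels shows that $(JT)w_0\ge-4|JG|^\top w_0$. By (4.3), the negative part of the right-hand side has $L^1$ norm at most $cJ\Psi_0$. Since $(I-T_0)^{-1}$ is positive and uniformly bounded, condition 4 follows. ∎

For $h=\theta-\theta_0$ we write

$$e_u=u[\theta]-u_0-u'[\theta_0]h,$$

and we define the remainders $e_\phi$, $e_g$ and $e_G$ in the same way.

**Corollary 4.4.** *Every point of $\Theta$ is the center of an open ball $B$ with a Lipschitz convex function $\Psi:B\to\mathbb R$ whose remainder*

$$R=R(\theta,\theta_0)=\Psi(\theta)-\Psi(\theta_0)-\Psi'(\theta_0)h$$

*satisfies, for all $\theta,\theta_0\in B$,*

$$\|e_u\|_1+\|e_g\|_\infty+\|e_G\|_{\infty\to\infty}+\|h\|^2\le R\le c\|h\|.\tag{4.4}$$

*If $\dim\Theta<\infty$, then*

$$\kappa(\theta_0):=\sup_{\theta\in B\setminus\{\theta_0\}}\frac{R(\theta,\theta_0)}{\|\theta-\theta_0\|^2}<\infty\qquad\text{for almost every }\theta_0\in B.\tag{4.5}$$

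*Proof.* Let $\Psi$ be the sum of $\|\cdot\|^2$ and of control functions for $u$, $g$ and $G$. Shrink the ball so that $\Psi$ is Lipschitz, and apply Lemma 2.3. By Alexandrov's theorem [5], a convex function in finite dimensions has a second-order Taylor expansion almost everywhere. This gives (4.5). ∎

From now on $B$ is such a ball. We take it so small that $g,G,u,\phi$ are Lipschitz on it and that the bounds in (S$_m$), when assumed, are uniform on it.

## 5. Properties of the Adjoint Variable

**Lemma 5.1.** *For $\theta,\theta_0\in B$ and $s,p\in[1,\infty)$,*

$$\|e_u\|_s\le c\,\|h\|^{1-1/s}R^{1/s},\qquad\|e_\phi\|_\infty\le c\,(1+\|G_0\|_{p\to\infty})\,\|h\|^{1-1/p}R^{1/p}.\tag{5.1}$$

*Under (S$_m$) we also have*

$$\|e_\phi\|_{m'}\le cR.\tag{5.2}$$

*Proof.* Lipschitz continuity gives $\|e_u\|_\infty\le c\|h\|$. Interpolation with (4.4) proves the first estimate. By (2.1),

$$e_\phi+G_0e_u=e_g-e_Gu_0-(G(\theta)-G_0)(u[\theta]-u_0).$$

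The right-hand side has $L^\infty$ norm at most $cR$, and $R\le c\|h\|^{1-1/p}R^{1/p}$ by (4.4). This proves the second estimate. The same identity proves (5.2), since $\|G_0\|_{1\to m'}=\|G_0^\star\|_{m\to\infty}$. ∎

The weakly active set $Z(\theta_0)=\{\phi_0=a\}\cup\{\phi_0=b\}$ may have positive measure for every $\theta_0$. The next result shows that, for almost every $\theta_0$, the adjoint variable is stationary to second order on this set.

**Proposition 5.2.** *Assume (S$_m$) and $\dim\Theta<\infty$. For almost every $\theta_0\in B$, the derivative $\phi'[\theta_0]h$ vanishes on $Z(\theta_0)$ for every $h$, and*

$$\|e_\phi\|_{L^1(Z(\theta_0))}=o(\|h\|^2)\qquad\text{as }h\to0.\tag{5.3}$$

*Proof.* We treat $Z_a(\theta)=\{\phi[\theta]=a\}$; the argument for $b$ is identical. The map $\theta\mapsto1_{Z_a(\theta)}\in L^1$ is measurable, being the pointwise limit of the continuous maps $(1-n|\phi[\theta]-a|)^+$. The function $\kappa$ is measurable as well, since the supremum in (4.5) can be taken over a countable set.

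By Lusin's theorem, almost all of $B$ is covered by countably many compact sets on each of which $1_{Z_a(\cdot)}$ is continuous and $\kappa$ is bounded. Let $E$ consist of the density points of one such compact set. It suffices to consider $\theta_0\in E$. Since $\theta_0$ is also a density point of $E$, we can assign to each $\theta$ a point $\theta_1\in E$ with $\|\theta-\theta_1\|=o(\|h\|)$. Then

$$\operatorname{meas}\big(Z_a(\theta_0)\setminus Z_a(\theta_1)\big)\to0\qquad\text{as }h\to0.\tag{5.4}$$

First take $\theta=\theta_0+tv$ with $t\downarrow0$. The quotient $(\phi[\theta_1]-\phi_0)/t$ tends to $\phi'[\theta_0]v$ in $L^\infty$ and vanishes on $Z_a(\theta_0)\cap Z_a(\theta_1)$. By (5.4), $\phi'[\theta_0]v=0$ on $Z_a(\theta_0)$.

This conclusion holds at every point of $E$. Thus, for general $\theta$ and $i=0,1$, the function $\phi[\theta]-a$ coincides on $Z_a(\theta_i)$ with the remainder of $\phi$ for the reference parameter $\theta_i$. We apply (5.2) at $\theta_1$ on $Z_a(\theta_1)$, and at $\theta_0$ on the rest of $Z_a(\theta_0)$. Hölder's inequality gives

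$$\int_{Z_a(\theta_0)}|\phi[\theta]-a|\le c\,\|\theta-\theta_1\|^2+c\operatorname{meas}\big(Z_a(\theta_0)\setminus Z_a(\theta_1)\big)^{1/m}\|h\|^2=o(\|h\|^2).\qquad∎$$

## 6. Update Strategies and Error Estimates

Put

$$\chi_0=1_{\{a<\phi_0<b\}},\qquad L_0=I+G_0\chi_0,\qquad M_\theta v=\Pi\big(g(\theta)-G(\theta)v\big).$$

The operator $L_0$ is invertible on $L^\infty$ by Lemma 2.4. We follow the adjoint prediction by one simplified Newton step:

$$\psi_1=\phi_0+\phi'[\theta_0]h,\qquad\psi_2=\psi_1-L_0^{-1}\big(\psi_1+G(\theta)\Pi\psi_1-g(\theta)\big).$$

Thus $\mathcal C_3(\theta)=\Pi\psi_1$. Under (S$_m$) we define

$$\mathcal C_4(\theta)=M_\theta^{\,m-1}\,\Pi\psi_1,\qquad\mathcal C_5(\theta)=M_\theta^{\,m}\,\Pi\psi_2.$$

Both updates are feasible, and $\mathcal C_4=\mathcal C_3$ if $m=1$. The explicit applications of $M_\theta$ act as smoothing steps, a device familiar from Newton methods in function space [11].

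At the parameters of Proposition 5.2 we have $u'[\theta_0]h=\chi_0\,\phi'[\theta_0]h$, so (2.1) reduces to

$$L_0\,\phi'[\theta_0]h=g'(\theta_0)h-(G'(\theta_0)h)u_0.$$

There $\mathcal C_4$ needs one linear solve with $L_0$, and $\mathcal C_5$ needs two. No nonsmooth equation has to be solved.

We can now state the main result.

**Theorem 6.1.** *Assume (A1)–(A4). Let $s\in[1,\infty)$, and let $p\in[1,\infty)$ be any exponent with $\|G(\theta_0)\|_{p\to\infty}<\infty$. In the statements on $\mathcal C_4$ and $\mathcal C_5$, assume also (S$_m$).*

*(a) Let $B$ and $R$ be as in Corollary 4.4. For all $\theta,\theta_0\in B$, with $c$ independent of both,*

$$\begin{aligned}
\|\mathcal C_i(\theta)-u[\theta]\|_s&\le c\,\|h\|^{1-1/s}R^{1/s}\qquad(i=1,2),\\
\|\mathcal C_3(\theta)-u[\theta]\|_\infty&\le c\,(1+\|G_0\|_{p\to\infty})\,\|h\|^{1-1/p}R^{1/p},\\
\|\mathcal C_4(\theta)-u[\theta]\|_\infty&\le c\,R.
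\end{aligned}$$

*(b) Let $\dim\Theta<\infty$. For all $\theta_0$ outside a Lebesgue null set that does not depend on $s$ and $p$, as $h\to0$,*

$$\begin{aligned}
\|\mathcal C_i(\theta)-u[\theta]\|_s&=O(\|h\|^{1+1/s})\qquad(i=1,2),\\
\|\mathcal C_3(\theta)-u[\theta]\|_\infty&=O(\|h\|^{1+1/p}),\\
\|\mathcal C_4(\theta)-u[\theta]\|_\infty&=O(\|h\|^2),\\
\|\mathcal C_5(\theta)-u[\theta]\|_\infty&=o(\|h\|^2).
\end{aligned}$$

*Proof.* (a) Pointwise we have

$$|\mathcal C_2(\theta)-u[\theta]|\le|\mathcal C_1(\theta)-u[\theta]|=|e_u|,\qquad|\mathcal C_3(\theta)-u[\theta]|\le|e_\phi|.$$

The first two estimates thus follow from (5.1).

Under (S$_m$), $G(\theta)$ is uniformly bounded from $L^1$ to $L^{m'}$ and from $L^m$ to $L^\infty$. Put $s_j=m/(m-j)$, so that $s_0=1$, $s_1=m'$ and $s_m=\infty$. By the Riesz–Thorin theorem, $G(\theta)$ is uniformly bounded from $L^{s_j}$ to $L^{s_{j+1}}$. Since $u[\theta]$ is a fixed point of $M_\theta$,

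$$\|M_\theta v-u[\theta]\|_{s_{j+1}}\le c\,\|v-u[\theta]\|_{s_j}\qquad(0\le j<m).\tag{6.1}$$

Using this for $j=1,\dots,m-1$, together with (5.2), proves the estimate for $\mathcal C_4$.

(b) Countably many balls $B$ cover $\Theta$, so the first three assertions follow from (a) and (4.5). For the last one, fix $\theta_0$ at which (4.5) and Proposition 5.2 hold. Write $\phi=\phi[\theta]$. Since $\phi+G(\theta)\Pi\phi=g(\theta)$, the definition of $\psi_2$ gives

$$L_0(\psi_2-\phi)=-G_0r-(G(\theta)-G_0)(\Pi\psi_1-\Pi\phi),\tag{6.2}$$

where $r=\Pi\psi_1-\Pi\phi-\chi_0(\psi_1-\phi)$. The last term in (6.2) has $L^\infty$ norm at most $c\|h\|\,\|e_\phi\|_\infty=o(\|h\|^2)$.

Difference quotients of $\Pi$ lie in $[0,1]$, so $|r|\le|e_\phi|$. Both $\psi_1$ and $\phi$ differ from $\phi_0$ by at most $L\|h\|$, where $L$ is the Lipschitz constant of $\phi[\cdot]$. Hence $r$ vanishes outside $Z(\theta_0)\cup N_h$, where

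$$N_h=\{0<|\phi_0-a|\le L\|h\|\}\cup\{0<|\phi_0-b|\le L\|h\|\}.$$

These sets decrease to the empty set as $\|h\|\downarrow0$, so their measure tends to zero. By (5.3), (5.2) and (4.5),

$$\|r\|_1\le\|e_\phi\|_{L^1(Z(\theta_0))}+\operatorname{meas}(N_h)^{1/m}\|e_\phi\|_{m'}=o(\|h\|^2).$$

Lemma 2.4, applied to the monotone operator $G_0^\star$, shows that $I+\chi_0G_0^\star$ is invertible on $L^\infty$. By duality, $\|z\|_1\le c\|L_0z\|_1$ for $z\in L^\infty$. Since $G_0$ is bounded on $L^1$, equation (6.2) gives $\|\psi_2-\phi\|_1=o(\|h\|^2)$. It remains to apply (6.1) for $j=0,\dots,m-1$, starting from $\Pi\psi_2$. ∎

Part (a) also yields a uniform estimate without an exceptional set. The covering argument is the one used by Dudley [3] to approximate convex bodies.

**Corollary 6.2.** *Assume (A1)–(A4), (S$_m$) and $\dim\Theta=d<\infty$. Let $P\subset\Theta$ be compact. For all large $n$ there is a set of at most $n$ reference parameters such that every $\theta\in P$ satisfies*

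$$\|\mathcal C_4(\theta)-u[\theta]\|_\infty\le c\,n^{-2/d}$$

*for at least one of them. The constant does not depend on $n$ or $\theta$.*

*Proof.* By compactness it suffices to treat one ball $B$. Select subgradients $\xi(\theta)\in\partial\Psi(\theta)$. The points $\theta+\xi(\theta)$ form a bounded set, which we cover by at most $c\,\varepsilon^{-d}$ cubes of diameter $\varepsilon\le1$. For each cube that meets this set, choose one reference parameter $\theta_0$ with $\theta_0+\xi(\theta_0)$ in the cube. If $\theta+\xi(\theta)$ lies in the same cube, then

$$R(\theta,\theta_0)\le\big(\xi(\theta)-\xi(\theta_0),h\big)_\Theta\le\tfrac14\|\xi(\theta)-\xi(\theta_0)+h\|^2\le\varepsilon^2/4.$$

Theorem 6.1(a) gives the claim. ∎

The order $n^{-2/d}$ cannot be improved. If $G=0$, $g(\theta)=\|\theta\|^2$ and there are no bounds, the error equals $\|h\|^2$, and $n$ balls covering a cube must have radius at least $c\,n^{-1/d}$.

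**Example 6.3** (the exponents for $\mathcal C_1,\mathcal C_2,\mathcal C_3$ are sharp). Let $D=(0,1)$, $\Theta=\mathbb R$, $a=0$, $b=\infty$ and $0<\beta\le1$. Put

$$g(\theta)(x)=x-\theta,\qquad(Gv)(x)=\frac1{3\Gamma(\beta)}\int_0^x(x-y)^{\beta-1}v(y)\,dy.$$

The Laplace transform $z^{-\beta}/3$ of the kernel has nonnegative real part for $\operatorname{Re}z>0$, so $G$ is monotone. By Young's inequality, (A1)–(A4) hold with $\delta=\beta$ and $p_0=1/\beta$. For $\beta=1$ the operator also maps $L^1$ to $L^\infty$. The $C^1$ function

$$\Phi(t)=t+\sum_{j\ge1}\frac{(-1/3)^j\,(t^+)^{1+j\beta}}{\Gamma(2+j\beta)}$$

satisfies $\Phi(t)\ge t/2$ on $[0,1]$. Termwise integration shows that $\phi[\theta](x)=\Phi(x-\theta)$ for $0<\theta<1$.

Take any $\theta_0\in(0,1)$ and $\theta=\theta_0-t$ with small $t>0$. On $(\theta,\theta_0)$ we have $\mathcal C_1=\mathcal C_2=0$ and $u[\theta]\ge(x-\theta)/2$. Their $L^s$ errors are therefore at least $c\,t^{1+1/s}$. The continuous functions $\mathcal C_3(\theta)$ and $u[\theta]$ take the values $t$ and $\Phi(t)$ at $x=\theta_0$, so

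$$\|\mathcal C_3(\theta)-u[\theta]\|_\infty\ge c\,t^{1+\beta}.$$

For $p=1$ take $\beta=1$, and for $p>1$ let $\beta\downarrow1/p$. Thus $1+1/p$ cannot be replaced by a larger exponent.

**Example 6.4** (the null set is needed). Let $\omega$ be an increasing homeomorphism of $[0,1]$. Take $D=(-1,1)$, $a=0$, $b=\infty$ and $Gv=\int_Dv$. Put $\phi_0=1$ on $(-1,0)$, $\phi_0=-\omega^{-1}$ on $(0,1)$, and $g(\theta)=\phi_0+1+\theta$ for $\theta\in\mathbb R$. Then (A1)–(A4) and (S$_1$) hold.

For $0\le t\le1$ and $\theta=2t+\int_0^t\omega$, substitution gives $\phi[\theta]=\phi_0+t$. Hence $\phi'[0]\theta=\theta/2$, and at $\theta_0=0$,

$$\|\mathcal C_3(\theta)-u[\theta]\|_\infty=\frac12\int_0^t\omega\ \ge\ \frac\theta{12}\,\omega(\theta/6).$$

The error quotient can therefore tend to zero arbitrarily slowly.

## 7. Nonlinear Equations

Let $\Theta$ be a Hilbert space, and consider

$$u=\Pi H(\theta,u)\tag{7.1}$$

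near a solution $(\bar\theta,\bar u)\in\Theta\times L^\infty$. Put $\bar\phi=H(\bar\theta,\bar u)$. In place of (A1)–(A4) we assume:

**(N1)** $H:\Theta\times L^\infty\to L^\infty$ is $C^{1,1}$ near $(\bar\theta,\bar u)$. There, $A(\theta,u)=-H_u(\theta,u)$ extends to an element of $\mathcal L(L^1,L^\infty)$ that depends continuously on $(\theta,u)$.

**(N2)** For some $\alpha>0$, the operator $\bar A=A(\bar\theta,\bar u)$ satisfies $\|v\|_2^2+\langle\bar Av,v\rangle\ge\alpha\|v\|_2^2$ for all $v\in L^2$ that vanish where $\bar\phi\notin[a,b]$.

**Theorem 7.1.** *Under (N1) and (N2), there is a ball $B$ around $\bar\theta$ on which (7.1) has a unique solution $u[\theta]$ in an $L^\infty$ neighborhood of $\bar u$. The map $\phi[\theta]=H(\theta,u[\theta])$ is directionally differentiable into $L^\infty$. There is a Lipschitz convex function on $B$ whose remainder $R$ satisfies*

$$\|\mathcal C_3(\theta)-u[\theta]\|_\infty\le R(\theta,\theta_0)\qquad\text{for all }\theta,\theta_0\in B.$$

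*If $\dim\Theta<\infty$, this error is $O(\|h\|^2)$ for almost every $\theta_0\in B$.*

*Proof.* Let $D_\tau=\{\operatorname{dist}(\bar\phi,[a,b])\le\tau\}$. If $v$ vanishes outside $D_\tau$ and $v_0=1_{D_0}v$, then

$$|\langle\bar Av,v\rangle-\langle\bar Av_0,v_0\rangle|\le c\operatorname{meas}(D_\tau\setminus D_0)^{1/2}\|v\|_2^2.$$

We can therefore fix $\tau>0$ such that Lemma 2.4 applies to $\bar A$ with $D'=D_\tau$. Let $\widetilde\Pi$ be the projection obtained by replacing both bounds by $\bar u$ outside $D_\tau$. It agrees with $\Pi$ on all $\psi$ with $\|\psi-\bar\phi\|_\infty\le\tau$.

Existence follows by Robinson's argument [10]. For $g\in L^\infty$, the equation $u=\widetilde\Pi(g-\bar Au)$ is a variational inequality that is strongly monotone on its admissible set. It has a unique solution $U(g)$, which is bounded. Writing differences of $\widetilde\Pi$ by means of difference quotients gives

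$$(I+\chi\bar A)\big(U(g_1)-U(g_2)\big)=\chi(g_1-g_2),$$

where $0\le\chi\le1$ and $\chi=0$ outside $D_\tau$. So $U$ is Lipschitz on $L^\infty$. The derivative of $u\mapsto H(\theta,u)+\bar Au$ vanishes at $(\bar\theta,\bar u)$. Hence $u\mapsto U(H(\theta,u)+\bar Au)$ is a contraction of a small closed ball around $\bar u$, uniformly for $\theta$ near $\bar\theta$. Its fixed point $u[\theta]$ is the locally unique solution of (7.1), and it is Lipschitz into $L^\infty$.

We apply Proposition 4.2 on a small ball with $A_0=A(\theta_0,u_0)$ and $\Psi_0=\|\cdot\|^2$. Taylor's formula gives, uniformly in $\theta$ and $\theta_0$,

$$\phi[\theta]-\phi_0=H_\theta(\theta_0,u_0)h-A_0(u[\theta]-u_0)+O(\|h\|^2)\quad\text{in }L^\infty.\tag{7.2}$$

Integration with respect to $\nu$ proves condition 1. Condition 2 follows from Lemma 2.4 by perturbation, since $\{a\le\phi_0\le b\}\subset D_\tau$.

Choose $F$ for $\bar A$ by Lemma 4.1. Add a small positive constant to the kernel of $|\bar A-F|$, so that the resulting operator $K$ still satisfies $\|K^2\|_{\infty\to\infty}<1/32$. By (N1), its kernel dominates that of $|A_0-F|$ for $\theta_0$ near $\bar\theta$. Conditions 3 and 4 then hold with the weight $w=(I-4K^\top)^{-1}1$, which does not depend on $\theta$.

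Thus $u[\cdot]$ is d.c. into $L^1$. By Lemma 2.3 and (7.2), $\phi[\cdot]$ is directionally differentiable into $L^\infty$, and $\|e_\phi\|_\infty\le c(\|e_u\|_1+\|h\|^2)$. We conclude as in Corollary 4.4. ∎

## 8. Applications in Optimal Control

### 8.1. Elliptic boundary control

We return to the problem of [6, Section 8]. Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, and let $D=\partial\Omega$. Let $y=\mathcal Su$ solve

$$-\nabla\cdot(A\nabla y)+c_0y=0\ \text{ in }\Omega,\qquad\partial_{n_A}y+\alpha y=u\ \text{ on }\partial\Omega.$$

The coefficients are bounded and measurable, the matrix $A$ is symmetric and uniformly elliptic, and $c_0,\alpha\ge0$ do not both vanish identically. For $\gamma>0$ and $\theta\in\Theta=L^2(\Omega)$, the problem is

$$\text{minimize}\quad\tfrac12\|\mathcal Su-\theta\|^2_{L^2(\Omega)}+\tfrac\gamma2\|u\|_2^2\quad\text{subject to}\quad a\le u\le b.$$

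Its optimality condition is $(\mathcal O_\theta)$ with $g(\theta)=\gamma^{-1}\mathcal S^\star\theta$ and $G=\gamma^{-1}\mathcal S^\star\mathcal S$. The operator $\mathcal S^\star:L^2(\Omega)\to L^\infty(\partial\Omega)$ is bounded [6, Lemma 8.1]. By duality, $G$ maps $L^1$ to $L^\infty$. Hence (A1)–(A4) and (S$_1$) hold, and Theorem 6.1(b) and Corollary 6.2 apply with $p=m=1$ to every finite-dimensional affine family of desired states.

For this problem we can also treat the whole parameter space.

**Theorem 8.1.** *Let $\mu$ be a nondegenerate Gaussian measure on $L^2(\Omega)$. For $\mu$-almost every $\theta_0$ there is a constant $c$ such that*

$$\|\mathcal C_3(\theta)-u[\theta]\|_{L^\infty(\partial\Omega)}\le c\,\|\theta-\theta_0\|_{L^2(\Omega)}^2\qquad\text{for all }\theta\in L^2(\Omega).$$

*Proof.* *Step 1: the null set.* The Cameron–Martin space of $\mu$ is dense in $\Theta$, and translations by its elements preserve $\mu$-null sets [1]. Choose in it a sequence of vectors $v_j\ne0$ that is dense in $\Theta$.

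Let $N_j$ be the Borel set of those $\theta_0$ for which $\|e_u\|_1=O(t^2)$ fails along $h=tv_j$, $t\downarrow0$. By Corollary 4.4 applied on lines, $N_j$ meets every line parallel to $v_j$ in a Lebesgue null set. Fubini's theorem gives $\int_{\mathbb R}\mu(N_j-tv_j)\,dt=0$, and hence $\mu(N_j)=0$. Fix $\theta_0\notin\bigcup_jN_j$.

*Step 2: two directions.* For any two parameters there is $\chi:D\to[0,1]$ with

$$(I+G\chi)(\phi[\theta_1]-\phi[\theta_2])=\gamma^{-1}\mathcal S^\star(\theta_1-\theta_2).$$

By Lemma 2.4, $\phi[\cdot]$ has a global Lipschitz constant $L$ into $L^\infty$, and so does $\phi'[\theta_0]$. The same argument shows that $\psi=\phi'[\theta_0]v$ is the only bounded solution of $\psi+G\Pi_0\psi=\gamma^{-1}\mathcal S^\star v$.

Nittka [9] proved that the negative of the elliptic operator with the homogeneous Robin condition generates a strongly continuous semigroup on $C(\overline\Omega)$. Its domain is therefore dense there, so some $f\in L^2(\Omega)$ satisfies $\mathcal S^\star f\ge2$. The directions $v^\pm=\pm\gamma f+\mathcal S\Pi_0(\pm\mathcal S^\star f)$ give $\phi'[\theta_0]v^\pm=\pm\mathcal S^\star f$. Choosing $v_j$ and $v_k$ close to $v^+$ and $v^-$, we obtain for small $t>0$

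$$\phi[\theta_0+tv_j]-\phi_0\ge t,\qquad\phi[\theta_0+tv_k]-\phi_0\le-t.\tag{8.1}$$

*Step 3: all directions.* Define pointwise

$$\varrho(\psi)=\Pi(\phi_0+\psi)-u_0-\Pi_0\psi.$$

On each of the half-lines $\psi\ge0$ and $\psi\le0$, the slope of $\Pi_0$ is either $0$ or $1$, while that of $\Pi$ lies in $[0,1]$. Thus $|\varrho(\psi)|$ is nondecreasing in $|\psi|$ on each half-line. For every $\theta$ we have, with some $\chi:D\to[0,1]$,

$$e_\phi=-Ge_u,\qquad e_u=\varrho(\phi[\theta]-\phi_0)+\chi e_\phi.\tag{8.2}$$

In particular, $\|\varrho(\phi[\theta]-\phi_0)\|_1\le c\|e_u\|_1$. By Step 1 and (8.1), the constant functions $\pm t$ satisfy $\|\varrho(\pm t)\|_1\le ct^2$ for small $t>0$. This extends to all $t>0$, because $|\varrho(\pm t)|\le t$.

For arbitrary $\theta$, (8.2) gives $(I+G\chi)e_\phi=-G\varrho(\phi[\theta]-\phi_0)$. By Lemma 2.4 and $|\phi[\theta]-\phi_0|\le L\|h\|$,

$$\|e_\phi\|_\infty\le c\,\big\|\varrho(L\|h\|)\big\|_1+c\,\big\|\varrho(-L\|h\|)\big\|_1\le c\,\|h\|^2.$$

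The claim follows from $|\mathcal C_3(\theta)-u[\theta]|\le|e_\phi|$. ∎

### 8.2. Semilinear distributed control

Consider the same objective with $D=\Omega$ and the state equation $-\Delta y+f(y)=u$, $y|_{\partial\Omega}=0$, where $f\in C^3(\mathbb R)$ is nondecreasing. With $\mathcal S_y=(-\Delta+f'(y))^{-1}$, the first-order condition is (7.1), where

$$H(\theta,u)=\gamma^{-1}\mathcal S_y(\theta-y),\qquad-H_u(\theta,u)=\mathcal S_y\big(\gamma^{-1}+f''(y)H(\theta,u)\big)\mathcal S_y.$$

The map $H$ is $C^2$. The operator $\mathcal S_y$ is self-adjoint and depends continuously on $y\in L^\infty$ as an element of $\mathcal L(L^2,L^\infty)$, hence also as an element of $\mathcal L(L^1,L^2)$. So (N1) holds.

Since $\gamma(I+\bar A)$ is the Hessian of the reduced objective, (N2) is the strong second-order sufficient condition. Near a stationary point that satisfies it, Theorem 7.1 shows that $\mathcal C_3$ is of second order in $L^\infty$ at almost every member of any finite-dimensional affine family of desired states.
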